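# The Price of Random Bounds in the Azuma–Hoeffding Inequality for Stochastic Recursive Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the SARAH gradient estimator is a martingale whose increments have random bounds. Zhong, Li and Lahiri (2024) objected to substituting such bounds into the Azuma–Hoeffding inequality, and proved a replacement that needs deterministic cut-offs. We determine how often the substitution fails. For any fixed number $K$ of mini-batches, the worst-case probability of a normalized deviation $t$ has order $t^{1-2^{2-K}}e^{-t^2/2}$. For $K\gg\log\log t$, it is asymptotic to $1-\exp(-\sqrt{2/\pi}\,Kt\log t\,e^{-t^2/2})$. We find its order for all $K$ and $t$, and show that the factor $\log t$ disappears for bounded batches. The upper bounds hold in every Hilbert space without cut-offs, and the lower bounds hold on the line. As applications, we remove the compact domain from Prob-SARAH, and show that the substituted inequality is false for SARAH with a constant step size.

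***Keywords:*** self-normalized martingale, variance-reduced method, high-probability bound, adaptive sampling

## 1 Introduction

Consider the minimization of $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where each $f_i$ has an $L$-Lipschitz gradient. SARAH (Nguyen et al., 2017) tracks the gradient by setting $\nu_0=\nabla f(x_0)$ and
$$x_k=x_{k-1}-\eta\nu_{k-1},\qquad \nu_k=\nu_{k-1}+\frac1b\sum_{i\in I_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big),\tag{1}$$
where $I_k$ consists of $b$ indices drawn uniformly with replacement. The error and its natural variance bound are
$$S_k=\nu_k-\nabla f(x_k),\qquad V_k=\frac{L^2}{b}\sum_{m=1}^k\|x_m-x_{m-1}\|^2.\tag{2}$$
If the step lengths were deterministic, the Azuma–Hoeffding inequality would give
$$\mathbb P\big(\|S_k\|>t\sqrt{V_k}\big)\le 2e^{-t^2/2}.\tag{3}$$

The step lengths are random, however. On this ground Zhong, Li and Lahiri (2024) questioned the use of a bound of type (3) by Z. Li (2019). Their replacement fixes cut-offs $B_-<B_+$, gives no information when $V_k\ge B_+$, rounds $V_k$ up to $B_-$, and adds a multiple of $\log\log(B_+/B_-)$ to $t^2$. In their algorithm Prob-SARAH, the upper cut-off leads to a compact domain, and the lower one to a remainder that the stopping rule must monitor.

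This leaves a basic question. *With no cut-offs at all, how large can the left side of (3) be after $K$ mini-batches?* One might guess that a union bound over the $K$ batches repairs (3). It does not, and we compute the correct factor.

### 1.1 Related Works

- **Deterministic Bounds:** Pinelis (1994) proved the dimension-free inequality using the hyperbolic cosine, a device we also use. Pinelis (2006) obtained Gaussian tail domination for real martingales with bounded ranges. Juškevičius and Šileikis (2026) obtained it for vector martingales with bounded increments.

- **Random Bounds:** Mixture and peeling methods (Robbins and Siegmund, 1970; de la Peña, Klass and Lai, 2004; Howard et al., 2021) give bounds relative to a reference scale. Recent vector inequalities include those of Janz (2026) and Luo et al. (2026), the latter aimed at recursive estimators. The closest scale-free result we know is by Chen, Qian, Rakhlin and Zhivotovskiy (2026). They bound the squared self-normalized sum by $O(\log K)$ in dimension one, and show that matrix normalization admits no such bound in higher dimensions. The order $\log K$ on the line is therefore not new. We determine the tail probability itself, in any dimension, under scalar normalization.

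- **Adaptively Timed Tests:** Proschan and Hunsberger (1995) showed that choosing a second sample size from the data can raise the level of a one-sided Gaussian test with threshold $t$ by $\frac14e^{-t^2/2}$. This corresponds to our case $K=2$. Stage lengths that shrink by repeated square roots appear in multistage sampling (Bartroff, 2006). Our lower bounds combine that idea with changes of measure from sequential analysis (Siegmund, 1985).

### 1.2 Our Contributions

- **An inequality without cut-offs:** Theorem 3.1 is explicit, dimension-free and scale-free, and its leading constant is optimal.
- **The worst-case tail:** Theorem 3.2 gives its order for every $K$ and $t\ge3$, and its exact asymptotics when $K\gg\log\log t$. Theorem 3.3 identifies the effect of the batch size.
- **Consequences for SARAH:** Theorem 3.4 gives a guarantee for Prob-SARAH on all of $\mathbb R^d$. Theorem 3.5 confirms the objection of Zhong, Li and Lahiri with a counterexample.

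### 1.3 Notation

We write $\wedge$ and $\vee$ for minimum and maximum. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The variable $Z$ is standard normal, with density $\varphi$ and upper tail $\bar\Phi$. The variable $\xi^{(b)}$ is a sum of $b$ independent uniform signs divided by $\sqrt b$. We set $0/0=0$.

## 2 Prob-SARAH without a Constraint Region

The following version has no projection and only one stopping rule.

> **Algorithm 1.** Input: $\tilde x_0$, $L$, $\delta$, $\varepsilon$. Put $K=\lceil\sqrt n\rceil$ and $\eta=1/(4L)$. For $j=1,2,\dots$:
>
> 1. Put $l_j=9\vee3\log(Kj(j+1)/\delta)$ and $b_j=\lceil l_jK/4\rceil$.
> 2. From $x_0=\tilde x_{j-1}$ and $\nu_0=\nabla f(x_0)$, run $K$ steps of (1) with batch size $b_j$. Put $\tilde x_j=x_K$.
> 3. Put $\bar\nu_j=(K^{-1}\sum_{k<K}\|\nu_k\|^2)^{1/2}$. If $\bar\nu_j\le2\varepsilon/3$, return the point $x_k$, $k<K$, with the smallest $\|\nu_k\|$.

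The accuracy enters only in Step 3, so the algorithm is $\varepsilon$-semi-independent in the sense of Zhong, Li and Lahiri.

## 3 Theoretical Results

### 3.1 Technical Assumptions

**Assumption 3.1.** The vectors $z_{k,i}$, $1\le k\le K$, $1\le i\le b$, lie in a real separable Hilbert space and are revealed in lexicographic order. Each has conditional mean zero. Each lies in a ball of radius $r_k$ whose center is known before $z_{k,i}$ is revealed. The radius $r_k\in[0,\infty)$ is known before round $k$ begins.

Put
$$S_k=\sum_{m\le k}\sum_{i\le b}z_{m,i},\qquad V_k=b\sum_{m\le k}r_m^2,\qquad U_k=\frac{\|S_k\|}{\sqrt{V_k}}.$$
SARAH satisfies the assumption with $r_k=L\|x_k-x_{k-1}\|/b$, which recovers (2). Define
$$P_b(K,t)=\sup\mathbb P\Big(\max_{k\le K}U_k\ge t\Big),\qquad P(K,t)=\sup_bP_b(K,t),$$
where the first supremum is over all processes satisfying Assumption 3.1. We may set all radii and increments to zero once $U_k\ge t$. Hence the same suprema govern $\mathbb P(U_K\ge t)$.

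### 3.2 Main Results

**Theorem 3.1.** *For all $K,b\ge1$ and $t\ge3$,*
$$P_b(K,t)\le\sqrt{2/\pi}\;K\,t\,e^{-t^2/2}\log\big(2t\wedge5\sqrt b\big)\le Ke^{-t^2/3}.$$
*If $b=1$ and $\|z_{k,1}\|\le r_k$, then $\mathbb P(\max_{k\le K}U_k\ge t)\le\frac12Kte^{-t^2/2}$.*

For the next statement, put
$$s_k(t)=t^{-2^{2-k}}\,(2^k\wedge\log t),\qquad p(t)=\sqrt{2/\pi}\;t\log t\;e^{-t^2/2}.$$

**Theorem 3.2.** *(a) For all $K\ge1$ and $t\ge3$,*
$$P(K,t)\asymp1\wedge\Big(te^{-t^2/2}\sum_{k=1}^Ks_k(t)\Big).$$
*(b) If $t\to\infty$ and $K/\log\log t\to\infty$, then*
$$P(K,t)=(1+o(1))\big(1-e^{-Kp(t)}\big).$$

For $K=1,2,3,4,\dots$, the factor in front of $e^{-t^2/2}$ thus has order $t^{-1},\,1,\,t^{1/2},\,t^{3/4},\dots$ as $t\to\infty$. Three batches already rule out any bound of the form $CKe^{-t^2/2}$.

For fixed $\delta\in(0,1)$ and $K\to\infty$, part (b) shows that the best threshold at confidence $1-\delta$ is
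$$t^2=2\lambda+\log\lambda+2\log\log\lambda-\log\pi+o(1),\qquad\lambda=\log\frac{K}{-\log(1-\delta)}.$$

**Theorem 3.3.** *There is an absolute $t_0$ such that, for all $b\ge1$, $t\ge t_0$ and $K\ge500t^4$,*
$$P_b(K,t)\asymp1\wedge\Big(Kte^{-t^2/2}\log\big(2(b\wedge t)\big)\Big).$$

All these lower bounds hold for the estimator (1) on the line, if step sizes in $[0,1/(4L)]$ may be chosen from the past (Appendix A). The next two results concern constant step sizes.

**Theorem 3.4.** *Let $\Delta_f=f(\tilde x_0)-\inf f<\infty$. With probability at least $1-\delta$, simultaneously for all $\varepsilon>0$, Algorithm 1 stops within $N=1+36L\Delta_f/(\sqrt n\,\varepsilon^2)$ outer iterations and returns $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$. It uses $O(nN\log(2nN/\delta))$ component gradients.*

**Theorem 3.5.** *Let $K$ be sufficiently large, $K\le b\le K^2$, and $n$ even. There are $L$-smooth functions $f_1,\dots,f_n$ on $\mathbb R$, a starting point, and a deterministic index $k\le K$ such that (1) with $\eta=1/(4L)$ satisfies*
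$$\mathbb P\big(|S_k|^2>c\,V_k\log K\big)\ge1-K^{-1/2}.$$

So (3) fails for SARAH whatever absolute constants are inserted into it. This concerns the concentration step only. By Theorem 3.1, repairing that step costs only a logarithm.

### 3.3 Proof Sketch

Given $U_{k-1}=u$, choosing $r_k$ amounts to choosing $\rho=\sqrt{V_{k-1}/V_k}$. For large batches on the line, the next normalized sum is approximately $\rho u+\sqrt{1-\rho^2}\,Z$. A huge radius makes $\rho\approx0$ and erases the past.

The extremal strategy repeats such fresh draws, and follows up a promising value $u$ with radii that steer it to $t$. The follow-up succeeds with probability about $(t/u)e^{(u^2-t^2)/2}$. Integrating against $2\varphi(u)\,du$ gives $p(t)$. Each steering round replaces the remaining uncertainty by its square root, which explains the exponents $2^{2-k}$.

For the upper bounds, we mix hyperbolic cosines against the scale-invariant measure $d\mu/\mu$. The resulting potential gains at most $\log 2t$ per round in expectation. A weighted version of it also accounts for the number of rounds left.

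## 4 Numerical Illustration

We evaluate the bounds at $\delta=0.01$; no simulation is involved. The invalid bound (3) would allow $t^2=10.6$. Theorem 3.1 certifies $t^2=23$ for $K=100$ and $t^2=33$ for $K=10^4$. The inequality of Zhong, Li and Lahiri, with their increment bound $2r_k$, requires $t^2=36(\log200+\log\log(B_+/B_-))$. This exceeds $190$ once $B_+/B_-\ge e$.

## 5 Conclusion

Random bounds can be used in the Azuma–Hoeffding inequality without cut-offs, at a price set by the number of times they are chosen. We determined that price up to constants in the worst case over batch sizes, and asymptotically exactly when there are many rounds. For a fixed batch size, the leading constant and the range $K<500t^4$ remain open.

## Appendix A. Remarks and Examples for Assumptions

**Predictability is needed.** Theorem 3.2 of Zhong, Li and Lahiri is printed with adapted radii, although its proof and application use predictable ones. For adapted radii no comparable bound holds. Take independent centered $z_k$ equal to $1$ with probability $1-K^{-2}$, and $r_k=|z_k|$. Then $U_K=\sqrt K$ with probability at least $1-1/K$.

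**SARAH realizes the extremal processes.** Our lower bounds use increments $\pm r_k$ with bounded radii, which we may scale down freely. Let the two components equal $-x\pm Lx^2/2$ near $x_0=0$, and choose step sizes so that $x_k-x_{k-1}=br_k/L$. The increments of $S_k$ are then exactly $\pm r_k$. For small radii we have $\nu_k=-1+S_k\le-1/2$, so these step sizes lie in $[0,1/(4L)]$.

**Repeated significance tests.** Suppose a Brownian motion is tested at two-sided level $\alpha=2\bar\Phi(t)$ at $K$ increasing times, each chosen from the earlier observations. Theorem 3.2 also describes the worst overall level of this procedure. Indeed, its upper bounds use only Lemma B.3 with $M(\mu)=e^{\mu^2/2}$, which Gaussian increments satisfy, and its lower bounds are built from Gaussian increments. Since
$$p(t)\sim\alpha\log(1/\alpha)\log\log(1/\alpha),$$
adaptive timing can exceed the Bonferroni level $K\alpha$ by the factor $\log(1/\alpha)\log\log(1/\alpha)$, and asymptotically by no more.

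## Appendix B. Technical Lemmas

### B.1 One Round

**Lemma B.1** (Pinelis, 2006, Theorem 2.1, for one increment). *If $Y$ is real, centered and supported in an interval of length $2r$, then $\mathbb E(Y-w)_+^5\le\mathbb E(rZ-w)_+^5$ for all real $w$.*

**Lemma B.2.** *Let $g$ be even, with $x\mapsto g(\sqrt x)$ convex and nondecreasing. Let $\mathbb Ez=0$ and $\|z-v\|\le r$ for a fixed vector $v$. For each vector $s$ there is a centered real $Y$, supported in an interval of length $2r$, with*
$$\mathbb Eg(\|s+z\|)\le\mathbb Eg(\|s\|+Y).$$
*If $v=0$, one can take $Y=\pm r$.*

*Proof.* Put $m=\|s+v\|$ and $X=m^2+2\langle s+v,z-v\rangle+r^2$. Then $X\ge\|s+z\|^2$, $X\in[(m-r)^2,(m+r)^2]$, and $\mathbb EX=\|s\|^2+r^2-\|v\|^2$.

Since $|m-\|s\||\le\|v\|\le r$, there is a centered $Y$ on the two points $m-\|s\|\pm r$. The variable $(\|s\|+Y)^2$ takes only the endpoint values $(m\pm r)^2$. Its mean is $\|s\|^2+r^2-(m-\|s\|)^2\ge\mathbb EX$. Now bound $g(\sqrt x)$ by its chord, which is nondecreasing. ∎

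In Lemmas B.3–B.5 we condition on the past before round $k$. Write $u=U_{k-1}$, $U'=U_k$, $\rho=\sqrt{V_{k-1}/V_k}$ and $a=\sqrt{1-\rho^2}$, with $\rho=1$ if $V_k=0$. Then $U'=\|s+\Sigma\|$, where $\|s\|=\rho u$ and $\Sigma$ is a sum of $b$ martingale differences in balls of radius $r=a/\sqrt b$.

**Lemma B.3.** *(a) For $\mu\ge0$,*
$$\mathbb E\cosh(\mu U')\le\cosh(\mu\rho u)M(a\mu),\qquad M(\mu)=e^{\mu^2/2}\wedge e^{2\mu\sqrt b}.$$
*If $b=1$ and the ball is centered at zero, one can take $M=\cosh$.*

*(b) For nondecreasing $g\ge0$ on $[0,\infty)$, extended by zero to the negative axis,*
$$\mathbb Eg(U')\le C\,\mathbb Eg(\rho u+aZ).$$

*Proof.* (a) Apply Lemma B.2 to $\cosh(\mu x)$ for each increment, and use Hoeffding's lemma $\mathbb Ee^{\pm\mu Y}\le e^{\mu^2r^2/2}$. In the centered case this expectation equals $\cosh\mu r$. The other term of $M$ follows from $\|\Sigma\|\le2a\sqrt b$.

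(b) Assume $a>0$. Put $g_0(x)=(x-w)_+^5+(-x-w)_+^5$ and $g_i(x)=\mathbb Eg_0(x+r\sqrt i\,Z)$. Each $g_i''$ is nonnegative, even and convex. Hence $g_i'(x)/x$ is nonnegative and nondecreasing for $x>0$, and Lemma B.2 applies to $g_i$.

Lemma B.1 for $\pm Y$ gives $\mathbb Eg_i(x+Y)\le g_{i+1}(x)$. By induction, $\mathbb Eg_0(\|\Sigma\|)\le2\mathbb E(aZ-w)_+^5$. For $y\ge2$, take $w=ay'$ with $y'=y-1/y$. Markov's inequality gives
$$\mathbb P(\|\Sigma\|\ge ay)\le2y^5\,\mathbb E(Z-y')_+^5\le240\,y^5\varphi(y')/y'^6\le C\bar\Phi(y).$$
The final bound is trivial for $y<2$. Thus $\mathbb P(U'\ge v)\le C\,\mathbb P(\rho u+aZ\ge v)$ for all $v\ge0$, which implies (b). ∎

### B.2 Potentials

Fix $t\ge3$ and put
$$h(u)=\int_0^{2t}(\cosh\mu u-1)\,e^{-\mu^2/2}\,\frac{d\mu}\mu.$$

**Lemma B.4.** *We have $h(t)\ge\sqrt{\pi/2}\,e^{t^2/2}/t$, and $1+h(u)\asymp e^{u^2/2}/(1+u)$ on $[0,t]$. Moreover,*
$$\mathbb Eh(U')\le\int_0^{2\rho t}(\cosh\mu u-1)e^{-\mu^2/2}\frac{d\mu}\mu+\Lambda\le h(u)+\Lambda,\tag{4}$$
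*where $\Lambda=\log(2t\wedge5\sqrt b\wedge\rho^{-1})$. In the centered case with $b=1$, one can take $\Lambda=0.6$.*

*Proof.* Restrict the integral for $h(t)$ to $[1,2t-1]$, use $\cosh x\ge e^x/2$, and pair the points $\mu=t\pm s$. This gives
$$h(t)\ge\frac{e^{t^2/2}}t\int_0^{t-1}\Big(1+\frac{s^2}{t^2}\Big)e^{-s^2/2}ds-0.4.$$
The first claim follows from
$$\int_0^2s^2e^{-s^2/2}ds>0.9>\frac{t^2e^{-(t-1)^2/2}}{t-1}+0.4\,t^3e^{-t^2/2},$$
whose right side is below $0.74$ at $t=3$ and decreases afterwards.

The second claim is clear for $u\le2$. For $u>2$, the interval $[u,u+1]$ gives the lower bound. Splitting the integral at $1$ and $u/2$ gives the upper bound $C(e^u+e^{3u^2/8}\log u+e^{u^2/2}/u)$.

By Lemma B.3(a),
$$\mathbb E\cosh(\mu U')-1\le(\cosh\mu\rho u-1)e^{a^2\mu^2/2}+M(a\mu)-1.$$
Integrate against $e^{-\mu^2/2}d\mu/\mu$ on $[0,2t]$. After substituting $\rho\mu$ for $\mu$, the first term gives the integral in (4). It remains to bound the integral of $M(a\mu)-1$.

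Frullani's formula bounds it by $\log(1/\rho)$. Next, for $T\ge4$ and Euler's constant $\gamma_E$,
$$\int_0^T(1-e^{-\mu^2/2})\frac{d\mu}\mu=\log T-\frac{\log2-\gamma_E}2+\int_T^\infty e^{-\mu^2/2}\frac{d\mu}\mu\le\log T.$$
Taking $T=2t$ gives the bound $\log2t$. Taking $T=4\sqrt b$ and adding $\int_T^\infty e^{2\mu\sqrt b-\mu^2/2}d\mu/\mu\le1/(8b)$ gives $\log(5\sqrt b)$. For $M=\cosh$, the integral is at most $\sum_{j\ge1}2^{j-1}(j-1)!/(2j)!<0.6$. ∎

To treat few rounds, put
$$H(u)=1+h(u\wedge t),\qquad D(u)=1+\frac{t^3(t-u)_+}{(1+u)^2},\qquad\Psi_\beta=HD^{-\beta}.$$
Each $\Psi_\beta$ is nondecreasing and equals $H(t)$ on $[t,\infty)$. We will use the identity
$$(v-\rho u)^2-(u-\rho v)^2=a^2(v^2-u^2).\tag{5}$$

**Lemma B.5.** *For $u<t$ and $0<\beta\le1/2$,*
$$H(t)\,\mathbb P(U'\ge t)\le C\Psi_{1/2}(u),\tag{6}$$
$$\mathbb E\Psi_\beta(U')\le C^\beta(1+C/t)\Psi_{\beta/2}(u)+Ct^{-3\beta/2}\log t.\tag{7}$$

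*Proof.* Assume $a>0$, since otherwise $U'=u$. By (5), $(t-\rho u)/a\ge\sqrt{t^2-u^2}$. Hence
$$H(t)\,\mathbb P(\rho u+aZ\ge t)\le\frac{Ce^{u^2/2}}{t(1+\sqrt{t^2-u^2})}\le C\Psi_{1/2}(u),\tag{8}$$
and Lemma B.3(b) gives (6).

We next show that
$$\mathbb E\Psi_{1/2}(U')\le C\Psi_{1/4}(u).\tag{9}$$
Put $x=t-u$. If $tx<1$, then $\Psi_{1/4}(u)\ge cH(t)$ and (9) is immediate. Suppose $tx\ge1$, so that
$$\Psi_{1/4}(u)\asymp e^{u^2/2}t^{-3/4}x^{-1/4}(1+u)^{-1/2}.$$
On $[0,t)$ we have $\Psi_{1/2}(v)\le Ce^{v^2/2}t^{-3/2}(t-v)^{-1/2}$. By Lemma B.3(b), (5) and (8), it suffices to prove
$$\int_0^t\frac{\kappa(v)\,dv}{\sqrt{t-v}}\le Ct^{3/4}x^{-1/4}(1+u)^{-1/2},\qquad\kappa(v)=\frac1a\varphi\Big(\frac{u-\rho v}a\Big).\tag{10}$$
We use two estimates of $\kappa$.

First, $\int_0^t\kappa\le Ct/(1+u)$. If $\rho\ge(1+u)/(4t)$, this follows from $\int_{\mathbb R}\kappa=1/\rho$. Otherwise $a\ge1/2$ and $u-\rho v\ge(3u-1)/4$, so $\kappa\le C/(1+u)$ on $[0,t]$.

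Second, $\kappa(v)\le C\sqrt{t/x}$ on $[t-x/2,t]$. Put $a_0^2=1-u^2/v^2\ge x/(2t)$, so that $va_0\ge c$. If $a\ge a_0/2$, then $\kappa\le C/a_0$. Otherwise $\rho v-u\ge\frac38va_0^2$, and $\kappa\le C/(\rho v-u)\le C/a_0$.

Now put $y=\sqrt{tx}/(4(1+u))$. Considering $u\le t/2$ and $u>t/2$ separately shows that $y\le x/2$. Splitting the integral in (10) at $t-y$ bounds it by
$$C\sqrt{yt/x}+\frac{Ct}{(1+u)\sqrt y}.$$
This proves (10), and hence (9).

By Hölder's inequality, (4) and (9),
$$\mathbb E\Psi_\beta(U')\le(\mathbb EH(U'))^{1-2\beta}(\mathbb E\Psi_{1/2}(U'))^{2\beta}\le C^\beta\big(H(u)+\log2t\big)D(u)^{-\beta/2}.$$
If $u\le\sqrt t$, then $D(u)\ge ct^3$. If $u>\sqrt t$, then $\log2t\le CH(u)/t$. Both cases give (7). ∎

### B.3 Strategies

A *plan* is a process $W_k=\rho_kW_{k-1}+\sqrt{1-\rho_k^2}\,\xi_k$. The innovations $\xi_k$ are independent copies of $\xi^{(b)}$ or of $Z$. Each $\rho_k\in[0,1]$ is a function of earlier innovations, and $\rho_1=0$. The plan *succeeds* if $\max_{k\le K}|W_k|\ge t$.

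**Lemma B.6.** *Suppose a plan succeeds with probability $q$, and let $t'<t$. Then $P_b(K,t')\ge q$ for sign innovations, and $P(K,t')\ge q$ for Gaussian innovations.*

*Proof.* Put $V_1=1$ and $V_k=V_{k-1}/(\rho_k\vee\epsilon)^2$, and use increments $\pm r_k$ with the corresponding radii. As $\epsilon\to0$, $U_k\to|W_k|$ pointwise.

For a Gaussian plan, couple $\xi^{(b)}$ and $Z$ by their quantiles. After each batch, sample $Z$ conditionally on the batch sum and feed it to the plan. Under this coupling $\xi^{(b)}\to Z$ as $b\to\infty$. Fatou's lemma completes both cases. ∎

We apply this lemma to plans at level $t+t^{-2}$. The shift changes our estimates by a factor $1+o(1)$, and we suppress it.

An *attempt* consists of one round with $\rho=0$ and a *follow-up*, which may be empty. Successive attempts are independent. By symmetry, we describe follow-ups only from positive values.

**Lemma B.7.** *Suppose an attempt succeeds with probability $q\le1/2$, and its follow-up has length at most $\ell$ and mean length $\bar\ell$. If $m+\ell\le K$, repeated attempts succeed within $K$ rounds with probability at least*
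$$(1-e^{-mq})\Big(1-\frac{2m\bar\ell}{K-m-\ell+1}\Big).$$

*Proof.* Condition on the first successful attempt having index $i\le m$. The earlier follow-ups have total conditional mean length at most $2m\bar\ell$. Attempt $i$ finishes in time unless that total is at least $K-m-\ell+1$. Apply Markov's inequality. ∎

Put $J=\lceil\log_2\log t\rceil$.

**Lemma B.8.** *Let the innovations be Gaussian, $t$ large, and the current value $u\in[\log t,t/2]$.*

*(a) For $1\le j\le J$, a follow-up of at most $j$ rounds succeeds with probability at least*
$$c\,\frac tu\,e^{(u^2-t^2)/2}\,(u/t^2)^{2^{1-j}}.$$

*(b) For each $\epsilon>0$ there are $N_\epsilon$ and $t_\epsilon$ such that, for $t\ge t_\epsilon$, a follow-up of at most $J+N_\epsilon$ rounds succeeds with probability at least $(1-\epsilon)(t/u)e^{(u^2-t^2)/2}$.*

*Proof.* Let $\mathbb Q$ be the law under which a step from $w$ goes to $(w+aZ)/\rho$. Let $\Pi$ be the product of the values of $\rho$ used so far in the follow-up. By (5),
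$$\frac{d\mathbb P}{d\mathbb Q}=\Pi^{-1}e^{(u^2-W^2)/2}.\tag{11}$$
Under $\mathbb Q$, the process $\Pi W$ is a martingale started at $u$. Its conditional variances are the decrements of $\Pi^2$, so their sum is at most $1$.

Fix $A\ge3$ and put $\Gamma(w)=t\sqrt{t^2/w^2-1}\le t^2/w$. Perform steering rounds labelled $i=j-1,\dots,1$. In round $i$, from the state $w$, choose
$$\rho=w/m,\qquad m=w\vee\big(t-Ai\,\Gamma(w)/t\big).$$
Abandon the attempt unless the next state $w'$ lies in $[t-2Ai\,\Gamma(w)/t,\ t)$. Under $\mathbb Q$, $w'$ has mean $m$ and standard deviation at most $\Gamma(w)/t$, and $w'=w$ if $m=w$. So abandonment has probability at most $(Ai)^{-2}$.

For large $t$ we have $4AJ\le\log t$. Every accepted state therefore satisfies $w'\ge t/2$, and
$$\Gamma(w')^2\le8t(t-w')\le16Ai\,\Gamma(w).$$
Iterate this bound, using $\prod_ii^{2^{-i}}\le2$, and apply Chebyshev's inequality to $\Pi W$. With $\mathbb Q$-probability at least $1-3/A^2$, steering ends at a state $w<t$ with
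$$\Gamma(w)\le\bar\Gamma:=32A\,(t^2/u)^{2^{1-j}},\qquad\Pi w\le u+A.\tag{12}$$

For (a), take $A=3$ and finish with $\rho=w/t$. The final state is $t+Z\,\Gamma(w)/t$. It lies in $[t,t+1/t]$ with conditional $\mathbb Q$-probability at least $c/\bar\Gamma$. The final value of $\Pi^{-1}$ is at least $t/(u+3)$, so (11) proves (a).

For (b), take $j=J$. Then (12) gives $t(t-w)\le\Gamma(w)^2\le CA^2$. Continue for at most $\lceil\gamma^{-2}\rceil$ rounds with $\rho^{-2}=1+\gamma/t^2$, stopping when $W\ge t$. While $t/2\le W<t$, each increment of $t(W-t)$ is $\sqrt\gamma Z$ plus a drift in $[\gamma/6,\gamma/2]$.

With $\mathbb Q$-probability tending to one as $\gamma\to0$, all these Gaussian terms are at most $\gamma^{1/3}$, and all their partial sums have modulus at most $\gamma^{-2/3}$. Choose $\gamma$ so small that $1/(6\gamma)>CA^2+\gamma^{-2/3}$. On this event, for large $t$, the process stays above $t/2$ and crosses $t$ with $t(W-t)\le2\gamma^{1/3}$. Also,
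$$\Pi^{-1}\ge w/(u+A)=(1-o(1))\,t/u.$$
Insert these bounds into (11), choosing first $A$ large, then $\gamma$ small, then $t$ large. ∎

**Lemma B.9.** *Let the innovations be copies of $\xi^{(b)}$, $t$ large, and $1\le u<t$. There is a follow-up of length at most $\ell=\lceil100t^4\rceil$ and mean length at most $C$ that succeeds with probability at least $c(t/u)e^{(u^2-t^2)/2}$.*

*Proof.* For $i\le\ell$, put
$$w_i=i^{-2/3}\vee t^{-2},\qquad T_i=\sum_{m\le i}w_m,\qquad X_i=\sum_{m\le i}\sqrt{w_m}\,\xi_m.$$
Then $\sum_iw_i^2\le C$, $T_i\ge i^{1/3}$ and $T_\ell\ge100t^2$. Use the follow-up $W_i=S_i/\sqrt{V_i}$, where
$$S_i=u+X_i/u,\qquad V_i=1+T_i/u^2.$$
Stop when $W_i\ge t$ or $X_i\le T_i/4-A$, where $A$ is a large absolute constant. The mean length is bounded, since $\mathbb P(X_i>T_i/4-A)\le e^{A/4-T_i/32}$.

Define $\mathbb Q$ by drawing $\lambda$ uniformly from $[u,u+\frac12]$ and, given $\lambda$, tilting the signs by $e^{(\lambda/u)X_\ell}$. We have $x/2\le\tanh x\le x$ on $[0,3/2]$. So, given $\lambda$, the increments of $X$ are independent with means in $[w_i/2,3w_i/2]$. Their centered versions are sub-Gaussian with variance proxies $w_i$.

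Ville's inequality and a fourth-moment union bound show that, with $\mathbb Q$-probability at least $1-2e^{-A/2}-CA^{-4}\ge1/2$,
$$T_i/4-A<X_i<2T_i+A,\qquad X_i-X_{i-1}\le A+2\qquad(i\le\ell).$$
On this event $uV_i/4-A\le S_i\le(A+2)uV_i$. The lower bound gives $W_\ell\ge2.5t-A\ge t$, so the follow-up succeeds at some time $\tau$. The upper bound gives $\sqrt{V_\tau}\ge ct/u$. The bound on the last increment then gives $W_\tau\le t+C/t$.

Since $\log\cosh x\ge x^2/2-x^4/12$ and $\sum w_i^2\le C$, the likelihood ratio at time $\tau$ satisfies, on this event,
$$\frac{d\mathbb Q}{d\mathbb P}\le C\int_u^{u+1/2}e^{\lambda(S_\tau-u)-\lambda^2(V_\tau-1)/2}\,d\lambda\le\frac{Ce^{(W_\tau^2-u^2)/2}}{\sqrt{V_\tau}}\le C\,\frac ut\,e^{(t^2-u^2)/2}.$$
The event therefore has the claimed $\mathbb P$-probability. ∎

## Appendix C. Proofs of Main Theorems

In the upper bounds, we freeze the process once $U_k\ge t$. Inequalities (4), (6) and (7) hold trivially at frozen states.

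**Proof of Theorem 3.1.** By (4), $\mathbb Eh(U_K)\le K\log(2t\wedge5\sqrt b)$. Apply Markov's inequality and the lower bound on $h(t)$. The second bound holds because $\sqrt{2/\pi}\,t\log2t\le e^{t^2/6}$ for $t\ge3$. In the centered case, use $0.6\sqrt{2/\pi}<1/2$. ∎

**Proof of Theorem 3.2(a).** For bounded $t$, one Gaussian round shows that both sides have order one. The case $K=1$ follows from Lemmas B.3(b) and B.6. Assume that $t$ is large and $K\ge2$.

*Upper bound.* Put $j=(K-1)\wedge J$. Apply (6) to the last round. Then apply (7), with $\beta=2^{-i}$ for $i=1,\dots,j-1$, to the preceding rounds. The product of the factors $C^\beta(1+C/t)$ is bounded. Moreover, $t^{-\beta/2}\log t\le C(\beta^{-1}\wedge\log t)$, so the $i$th additive term is at most $Cs_{i+2}(t)$. Hence
$$H(t)\,\mathbb P(U_K\ge t)\le C\,\mathbb E\Psi_{2^{-j}}(U_{K-j})+C\sum_{k\le K}s_k(t).$$

If $K>J+1$, then (4) bounds the expectation by $1+(K-J)\log2t$. This is at most $C\sum_ks_k(t)$, since $s_k(t)\asymp\log t$ for $k>J$.

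If $K\le J+1$, put $\beta=2^{1-K}$. We have $\mathbb P(U_1\ge v)\le C\bar\Phi(v)$. Splitting the following integral at $t/2$ gives
$$\mathbb E\Psi_\beta(U_1)\le\frac C{t^2}+C\int_0^t\Big(\frac{(1+v)^2}{t^3(t-v)}\Big)^\beta\frac{dv}{1+v}\le Ct^{-2\beta}(\beta^{-1}\wedge\log t)\le Cs_K(t).$$
In both cases, divide by $H(t)\asymp e^{t^2/2}/t$.

*Lower bound.* Launch the follow-up of Lemma B.8(a) when the fresh draw has modulus in $[\log t,t/2]$. Such an attempt succeeds with probability
$$q\ge c\,te^{-t^2/2}\int_{\log t}^{t/2}(u/t^2)^{2^{1-j}}\frac{du}u\ge c\,te^{-t^2/2}s_{j+1}(t).$$
If $K\le J+1$, one attempt with $j=K-1$ suffices, because then $\sum_{k\le K}s_k(t)\le Cs_K(t)$.

Otherwise, use Lemma B.7 with $j=\ell=J$ and $m=\lceil(K-J)/2\rceil$. Both $q$ and $\bar\ell$ are at most $2J\bar\Phi(\log t)=o(1)$, so the success probability is at least $c(1\wedge mq)$. Finally, $\sum_{k\le K}s_k(t)\le C(K-J)\log t$. ∎

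**Proof of Theorem 3.2(b).** *Upper bound.* For large $t$ and $t/2\le u<t$, we claim that $\mathbb Eh(U')\le h(u)+2$. If $\rho\ge1/4$, this follows from (4). If $\rho<1/4$, the integral in (4) omits $[u,u+1]$, whose contribution to $h(u)$ exceeds $\log2t$.

Put
$$R_k=h(t)-h(U_k\wedge t),\qquad\theta=\frac{\log2t}{h(t)-h(t/2)}\le(1+o(1))\,p(t).$$
Use the claim for $u\ge t/2$ and (4) for $u<t/2$. This gives $\mathbb ER_k\ge(1-\theta)\mathbb ER_{k-1}-2$. Since $R_0=h(t)$ and $\mathbb P(U_K<t)\ge\mathbb ER_K/h(t)$,
$$\mathbb P(U_K\ge t)\le\Big(1+\frac2{\log2t}\Big)\big(1-(1-\theta)^K\big)\le(1+o(1))\big(1-e^{-Kp(t)}\big).$$
The last step uses the concavity of $1-e^{-x}$.

*Lower bound.* With the follow-up of Lemma B.8(b), an attempt succeeds with probability at least
$$(1-\epsilon)\int_{\log t}^{t/2}2\varphi(u)\,\frac tu\,e^{(u^2-t^2)/2}du=(1-\epsilon-o(1))\,p(t).$$
Here $\ell=J+N_\epsilon=o(K)$, and both $q$ and $\bar\ell$ tend to zero. Apply Lemma B.7 with $m=\lfloor(1-\epsilon)K\rfloor$, and let $\epsilon\to0$. ∎

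**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.1. For the lower bound, launch the follow-up of Lemma B.9 whenever the fresh draw has modulus in $[1,t)$.

The atoms of $\xi=\xi^{(b)}$ are spaced $2/\sqrt b$ apart, and one lies in $[1,3)$. By Stirling's formula, each atom $u$ with $|u|\le4b^{1/6}$ has mass at least $cb^{-1/2}e^{-u^2/2}$. Hence
$$\mathbb E\big[e^{\xi^2/2}/|\xi|\,;\ 1\le|\xi|<t\big]\ge c\log(2(b\wedge t)).$$
So an attempt has $q\ge c\,te^{-t^2/2}\log(2(b\wedge t))$, $\ell\le K/4$ and $\bar\ell\le C$. Theorem 3.1 and Lemma B.6 give $q\le1/2$ for large $t$. Apply Lemma B.7 with $m=\lfloor c'K\rfloor$, for a small absolute $c'>0$. ∎

**Proof of Theorem 3.4.** Consider the iterates with the stopping rule switched off. By Theorem 3.1, outer iteration $j$ violates $\|S_k\|^2\le l_jV_k$ for some $k\le K$ with probability at most $\delta/(j(j+1))$. So with probability at least $1-\delta$, for all $j$ and $k$,
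$$\|S_k\|^2\le\frac{l_jK\bar\nu_j^2}{16b_j}\le\frac{\bar\nu_j^2}4.$$
This event does not depend on $\varepsilon$. On it, the point selected in Step 3 has gradient norm at most $\frac32\bar\nu_j$.

Smoothness gives
$$f(x_{k+1})\le f(x_k)+\frac\eta2\|S_k\|^2-\frac\eta2(1-L\eta)\|\nu_k\|^2.$$
Summing over $k<K$ shows that outer iteration $j$ decreases $f$ by at least $K\bar\nu_j^2/(16L)$. This exceeds $K\varepsilon^2/(36L)$ unless the algorithm stops. Each outer iteration costs $n+2Kb_j=O(nl_j)$ gradients. ∎

**Proof of Theorem 3.5.** By scaling, take $L=1$. Put $t=c_0\sqrt{\log K}$ for a small absolute $c_0$, and $\epsilon=2t/\sqrt b$. For large $K$ we have $t\ge3$ and $\epsilon\le1/8$. Define
$$G(x)=\epsilon x+\tfrac14\operatorname{dist}(x,\{1,4,16,\dots\}),\qquad g(x)=\frac12\int_0^x\sum_{j\ge0}\mathbf 1_{[2\cdot4^j,\,3\cdot4^j]}(y)\,dy.$$
Give half the components the derivative $-G+g$, and the other half $-G-g$. Both derivatives are $1$-Lipschitz. Start at $x_0=1$ and run (1) indefinitely.

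Since $|\nu_k-\nu_{k-1}|\le|\nu_{k-1}|/4$, every $\nu_k$ is negative and $x_k$ increases. With independent copies $\xi_k$ of $\xi^{(b)}$,
$$x_{k+1}-x_k=\frac{G(x_k)-S_k}4,\qquad S_k-S_{k-1}=\frac{\xi_k}{\sqrt b}\big(g(x_k)-g(x_{k-1})\big).$$
Call $k$ *quiet* if $|S_k|<\epsilon x_k/2$. Since $V_k\le x_k^2/b$, every other index has $U_k\ge t$. We bound the expected number of quiet indices.

*Quiet indices at one scale.* Let $R\ge4$ be a power of $4$. A quiet step from $x$ covers $[x,x+G(x)/8]$, on which $\int dy/G(y)\ge1/9$. Also $\int_{R/4}^{2R}dy/G(y)\le C\log b$. So at most $C\log b$ quiet indices have $x_k\in[R/4,R)$.

*Trapping.* Condition on the past at a quiet index with $x_k\in[R/4,R)$. We claim that the iterates remain below $4R$ forever with probability at least $e^{-Ct^2}$.

While they are below $4R$, the conditional variances of $S$ sum to at most $g(4R)^2/b\le\epsilon^2R^2/t^2$. By Kolmogorov's inequality, from any stopping time, $S$ moves by $\epsilon R/2$ during this period with conditional probability at most $4/t^2\le1/2$.

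Let $\sigma\ge k$ be the first index with $x_\sigma\ge2R$ or $|S_\sigma|\ge\epsilon R$. The steps from $k$ to $\sigma$ have length at most $R/4$. Thus, with probability at least $1/2$, either $\sigma=\infty$, which suffices, or
$$x_\sigma\in[2R,9R/4],\qquad|S_\sigma|<\epsilon R.$$
In the latter case, the next step has length in $[R/16,R/4]$ and lies where $g'=1/2$. By the estimate of the atoms in the proof of Theorem 3.3, $\xi_{\sigma+1}\ge384t$ with probability at least $e^{-Ct^2}$. On that event $S_{\sigma+1}\ge5\epsilon R$.

As long as $S\ge4\epsilon R$, a step from $x<4R$ has length at most $(4R-x)/16$, so the iterates stay below $4R$. By the same Kolmogorov bound, $S$ never drops below $4\epsilon R$, with conditional probability at least $1/2$. This proves the claim.

*Conclusion.* Apply the claim at the first quiet index, then at the next quiet index with $x_k\ge4R$, and so on. Each application accounts for at most two scales. The expected number of quiet indices is therefore at most $Ce^{Ct^2}\log b$. This is at most $\sqrt K$ when $c_0$ is small and $K$ is large. Hence some $k\in\{1,\dots,K\}$ is quiet with probability at most $K^{-1/2}$.

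The first $K$ iterates lie in a deterministic bounded interval. The components can be changed outside it to make $f$ bounded below. ∎

## References

- Bartroff, J. (2006). Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis* 25.
- Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. Preprint.
- de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.
- Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49.
- Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.
- Juškevičius, T. and Šileikis, M. (2026). Concentration inequalities for vector-valued martingales. arXiv:2610.31449.
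- Li, Z. (2019). SSRGD: Simple stochastic recursive gradient descent for escaping saddle points. *NeurIPS*.
- Luo, Z., Upadhyay, A., Sahin, M. B., Moon, S. B., Makur, A. and Hashemi, A. (2026). Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388.
- Nguyen, L. M., Liu, J., Scheinberg, K. and Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- Pinelis, I. (2006). On normal domination of (super)martingales. *Electronic Journal of Probability* 11.
- Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. *Biometrics* 51.
- Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41.
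- Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer.
- Zhong, Y., Li, J. and Lahiri, S. (2024). Probabilistic guarantees of stochastic recursive gradient in non-convex finite sum problems. arXiv:2401.15890.
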